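# NONUNIQUENESS OF SLOW STATIONARY MHD FLOWS IN A STRONG UNIFORM MAGNETIC FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary MHD system in velocity-current formulation is studied in an insulated circular cylinder. The only control is a uniform axial magnetic field. The flow is driven by a smooth axisymmetric velocity on the two lids, which is generated by a radial profile. For every profile, the state is shown to be unique if $\mathrm{Rm}$ and $\mathrm{Rm}^2\mathrm{Ha}$ are small, where $\mathrm{Rm}$ is the magnetic Reynolds number of the data and $\mathrm{Ha}$ is the Hartmann number. For a dense set of profiles, this criterion is shown to be sharp. Any prescribed number of nonaxisymmetric states exists once $\mathrm{Rm}^2\mathrm{Ha}$ is fixed at a sufficiently large value and $\mathrm{Rm}$ is sufficiently small. The velocities of these states do not tend to zero with the boundary data.

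**Key words.** magnetohydrodynamics, nonuniqueness, Hartmann layer, symmetry breaking, control-to-state map

**AMS subject classifications.** 76W05, 35Q30, 35Q60, 35B25, 49K20

## 1. Introduction

Static magnetic fields are a standard means of calming the flow of a liquid metal. In a slow flow the induced field is a small fraction of the applied one, and it is usually neglected. One might therefore expect a sufficiently slow flow to be determined by its data, however strong the applied field is.

The question arises in the optimal control problem of Griesse and Kunisch [7]. They assume that the boundary velocity and the injected current are small, while the applied field ranges over an unbounded set. They note that the state is unique under further restrictions which involve the applied field. The purpose of this paper is to show that such restrictions are necessary, and to find their exact order for a family of axisymmetric data in a cylinder.

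Let $\varepsilon$ be the magnetic Reynolds number of the boundary data and $H$ the Hartmann number. The usual energy argument gives uniqueness if $\varepsilon(1+H)$ is small. For our family we prove that smallness of $\varepsilon$ and $\varepsilon^2H$ suffices. For a dense subfamily we prove that uniqueness fails at every sufficiently large value of $\varepsilon^2H$, provided that $\varepsilon$ is small depending on that value.

We briefly relate this to earlier work. The uniqueness results in [8, 9, 2, 7] are sufficient conditions on the size of the data. Multiple stationary flows at large Reynolds number are classical, and we borrow from Velte [13] the idea of computing a degree within a symmetry class. The description of flows in strong fields by columnar motions with Hartmann friction is taken from [12, 1]; see [3] for a rigorous treatment of such layers. Strong fields at small positive magnetic Reynolds number are studied in [5] for flows without Hartmann layers, and departures from inductionless behavior in free-surface flow are reported in [6]. Our mechanism is related to the interchange instability of plasma physics [10]. We are not aware of an earlier proof that a static field produces multiple stationary states for data with arbitrarily small kinetic and magnetic Reynolds numbers.

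The rest of this section describes the data. Section 2 provides estimates which are uniform in $H$. Uniqueness is proved in section 3 and nonuniqueness in section 4. Section 5 lists open questions, and the appendix treats the limiting eigenvalue problem.

Let $D$ be the unit disc and $\Omega=D\times(-1,1)$, with cylindrical coordinates $(r,\vartheta,z)$ and axial unit vector $e$. With the controls $I_{\rm ext}=I_{\rm inj}=0$, the state equations of [7] are

$$\varrho(u\cdot\nabla)u-\eta\Delta u+\nabla p=J\times B,\qquad \sigma^{-1}J+\nabla\phi=u\times B,\qquad \nabla\cdot u=\nabla\cdot J=0$$

in $\Omega$, with $u=h$ and vanishing normal current on $\partial\Omega$. Here

$$B=B_{\rm ext}\,e+\mu\,\mathcal BJ,\qquad \mathcal BJ(x)=\nabla\times\int_\Omega\frac{J(x')}{4\pi|x-x'|}\,dx'.$$

The positive constants $\varrho,\eta,\sigma,\mu$ are arbitrary and fixed. A *profile* is a radial function $P\in C_c^\infty(D)$. It defines the solenoidal field $u_0=(\nabla P,\,-z\Delta P)$ and the data

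$$h=\frac{\varepsilon}{\mu\sigma}\,u_0|_{\partial\Omega},\qquad B_{\rm ext}=H\sqrt{\eta/\sigma}.$$

We take $\varepsilon>0$ and $H\ge0$, since the sign of $H$ can be reversed together with that of $J$. We measure $u$, $B$, $J$ in the units $(\mu\sigma)^{-1}$, $\sqrt{\eta/\sigma}$, $\mu^{-1}\sqrt{\eta/\sigma}$. Then $\eta=\sigma=\mu=1$, and the density becomes $\rho=\varrho/(\mu\sigma\eta)$.

## 2. Function spaces and operators

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. As in [7], $V_1$ consists of the solenoidal fields in $H^1_0(\Omega)$, and $V_2$ of the fields in $L^2(\Omega)$ orthogonal to all gradients. On $Y=V_1\times V_2$ we use the norm $(\|\nabla w\|^2+\|Z\|^2)^{1/2}$. The operator $\mathcal B:V_2\to H^1(\Omega)$ is bounded, and $\|\nabla\mathcal BZ\|\le\|Z\|$.

Set $\bar u=\varepsilon u_0$. A *solution* is a pair $(u,J)$ with $(u-\bar u,J)\in Y$ and

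$$(\nabla u,\nabla v)+\rho((u\cdot\nabla)u,v)=(J\times B,v),\qquad (J,K)=(u\times B,K) \tag{2.1}$$

for all $(v,K)\in Y$, where $B=He+\mathcal BJ$. Pressure and potential are recovered by [7, Lemma 2.2]. Constants $C$ may depend on $P$ and $\rho$.

We use the Leray–Schauder degree [4]. If $\mathcal K$ is linear and compact and $I-\mathcal K$ is invertible, then $\deg(I-\mathcal K)=(-1)^\nu$, where $\nu$ is the total algebraic multiplicity of the eigenvalues of $\mathcal K$ in $(1,\infty)$.

**Lemma 2.1** (magnetic damping). *Let $H\ge1$, $w\in V_1$, $G\in L^2(\Omega)$, and $\|c\|_{H^1}\le M$. Suppose that*

$$(w\times(He+H^{1/2}c),K)=(G,K)\quad\text{for all }K\in V_2.$$

*With $E=\|\nabla w\|+\|G\|$, we have $\|w\|\le C_MH^{-1/4}E$ and*

$$H^{1/2}|(w,f)|\le E\left(C_0\|f\|+C_MH^{-1/12}\|f\|_{H^1}\right) \tag{2.2}$$

*for all $f\in H^1(\Omega)$. The constant $C_0$ is absolute.*

*Proof.* For $\xi\in H^1_0(\Omega)$, we may test with $K=\nabla\times\xi$. Since $\nabla\times(w\times e)=\partial_zw$, this gives

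$$H^{1/2}(\partial_zw,\xi)=H^{-1/2}(G,K)-(w\times c,K). \tag{2.3}$$

Let $F=-\int_z^1f\,dz'$, and put

$$\theta_1=\min\{1,H(1+z)\},\qquad\theta_2=\min\{1,H^{1/2}(1-r)\},\qquad\theta=\theta_1\theta_2.$$

Then $\xi=\theta F$ belongs to $H^1_0(\Omega)$, and

$$(w,f)=((1-\theta_2)w,f)-(\partial_zw,(1-\theta_1)\theta_2F)-(\partial_zw,\xi).$$

Let $d$ be the distance to $\partial\Omega$. By Hardy's inequality $\|w/d\|\le C\|\nabla w\|$ and by $\sup_z\|F(\cdot,z)\|_{L^2(D)}\le\sqrt2\|f\|$, the first two terms are at most $CH^{-1/2}E\|f\|$ in modulus.

For the third term we use (2.3). We have $\|K\|\le C\|f\|_{H^1}+CH^{1/2}\|f\|$. Moreover, $|\nabla\theta|\le C/d$, and $\nabla\theta$ is supported on a set of measure $O(H^{-1/2})$. Hölder's inequality with $c,F\in L^6$ yields

$$|(w\times c,K)|\le CM\left(\|w\|_{L^3}+H^{-1/12}E\right)\|f\|_{H^1}.$$

Altogether,

$$H^{1/2}|(w,f)|\le C_0E\|f\|+C_M\left(\|w\|_{L^3}+H^{-1/12}E\right)\|f\|_{H^1}.$$

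The choice $f=w$ gives $\|w\|\le C_MH^{-1/4}E$. By interpolation, $\|w\|_{L^3}\le C_MH^{-1/8}E$, and (2.2) follows. ∎

The limits as $H\to\infty$ will lie in the space of columnar fields

$$\mathcal G=\{\nabla g\times e:\ g\in H^1_0(D)\}=\{Z\in V_2:\ \partial_zZ=0\}.$$

Let $\Pi$ be the $L^2$ projection onto $\mathcal G$, and set

$$j=u_0\times e=\nabla P\times e,\qquad b=\mathcal Bj.$$

Since $j$ is bounded, $b\in W^{1,s}(\Omega)$ for all $s<\infty$. On $\mathcal G$ we define

$$TW=\Pi(W\times b),\qquad SZ=TZ+\Pi(j\times\mathcal BZ).$$

Note that $T$ is skew-adjoint. Let $\mathcal N$ be the Fourier multiplier on $\mathbb R^2$ with symbol $(1-e^{-2|k|})/(2|k|)$. Its kernel is $(4\pi)^{-1}(|x|^{-1}-(|x|^2+4)^{-1/2})$. We introduce the smooth radial functions

$$A_1=-r\partial_r(P-\mathcal NP),\qquad A_2=-r\partial_r\mathcal NP,\qquad A=A_1+A_2=-rP'.$$

**Lemma 2.2** (the limit operators). *The operators $T$ and $S$ are compact. In terms of stream functions, $T:\chi\mapsto g$ and $S:g\mapsto\chi$ are given, respectively, by*

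$$-r^2\Delta g=A_1\partial_\vartheta\chi,\qquad -r^2\Delta\chi=-\partial_\vartheta(A_2g-A\,\mathcal Ng). \tag{2.4}$$

*Proof.* The field $\mathcal B(\nabla g\times e)$ is the solenoidal part in $\mathbb R^3$ of $g1_\Omega e$. The mean of its third component over $-1<z<1$ is therefore obtained from $g$ by the multiplier

$$\frac1\pi\int_{\mathbb R}\frac{\sin^2t}{t^2}\,\frac{|k|^2}{|k|^2+t^2}\,dt=1-\frac{1-e^{-2|k|}}{2|k|}.$$

That is, the mean equals $g-\mathcal Ng$. For any $\beta$, the horizontal part of $(\nabla g\times e)\times\beta$ is $-\beta_3\nabla g$. Finally, the negative Laplacian of the stream function of $\Pi F$ is the planar curl of the vertical mean of $F$. These facts give (2.4). Since $A_i/r^2$ is bounded, both maps send $H^1_0(D)$ boundedly into $H^2(D)$. ∎

In the next lemma all quantities depend on a sequence $H\to\infty$, except for the number $\kappa>0$ and the limits.

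**Lemma 2.3** (passing to the limit). *Let $(w,Z)$ be bounded in $Y$, let $c$ be bounded in $H^1$, and let $R_2\to0$ in $L^2$. Suppose that*

$$(Z,K)-(w\times(He+H^{1/2}c),K)=(R_2,K)\quad\text{for all }K\in V_2. \tag{2.5}$$

(1) *Along a subsequence, $Z\rightharpoonup Z_*$, and there exists $W\in\mathcal G$ such that $H^{1/2}(w,f)\to(W,f_*)$ whenever $f\rightharpoonup f_*$ in $H^1$. Moreover, $\|W\|\le2C_0\limsup\|(w,Z)\|_Y$.*

(2) *Suppose in addition that $c\to\kappa b$ in $H^1$ and that*

$$(\nabla w,\nabla v)-(Z\times(He+H^{1/2}c),v)=H^{1/2}(F,v)+\langle R_1,v\rangle \tag{2.6}$$

*for all bounded $v\in V_1$, where $R_1\to0$ in $V_1'$ and $F$ converges in $L^1$ to some $F_*\in L^2$. Then*

$$Z_*\in\mathcal G,\qquad Z_*=\kappa TW,\qquad W=\kappa TZ_*+\Pi F_*.$$

*Proof.* (1) By (2.2), a subsequence of $H^{1/2}w$ converges weakly in $H^1(\Omega)'$. Its limit $W$ lies in $L^2$ and obeys the stated bound. Applying (2.2) to $f-f_*$, which tends to zero in $L^2$, gives the asserted convergence. The limit is orthogonal to smooth gradients, so $W\in V_2$. Since $\|w\|\to0$, (2.3) shows that $\partial_zW=0$.

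(2) Test (2.6) with $v=\nabla\times\xi$, $\xi\in C_c^\infty(\Omega)$, and divide by $H$. This gives $\partial_zZ_*=0$, so $Z_*\in\mathcal G$.

Now let $\Phi=\nabla\chi\times e$ with $\chi\in C_c^\infty(D)$. As $e\times\Phi=\nabla\chi$, we have $(w\times e,\Phi)=0$. Testing (2.5) with $\Phi$ and using (1) gives $(Z_*,\Phi)=\kappa(W\times b,\Phi)$, that is, $Z_*=\kappa TW$.

For the last equation we use the Hartmann profiles

$$a_1(z)=1-\frac{\cosh Hz}{\cosh H},\qquad a_2(z)=z\tanh H-\frac{\sinh Hz}{\cosh H}.$$

They are uniformly bounded and vanish at $z=\pm1$. In addition, $a_2'-Ha_1$ is constant and $-a_1''+Ha_2'=H\tanh H$. The pair

$$v=H^{-1/2}a_1\Phi,\qquad K=H^{-1/2}\nabla\times(a_2\Phi)=H^{-1/2}(a_2'\nabla\chi-a_2\Delta\chi\,e)$$

is bounded in $Y$. The two identities for $a_1,a_2$ give

$$(Z,K)-H(Z\times e,v)=-H^{-1/2}(Z,a_2\Delta\chi\,e)\to0,$$

$$(\nabla w,\nabla v)-H(w\times e,K)=H^{1/2}\tanh H\,(w,\Phi)-H^{-1/2}(w,a_1\Delta\Phi)\to(W,\Phi).$$

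Furthermore,

$$H^{1/2}|(w\times c,K)|\le C\|w\|\,\|c\|+C\|w/d\|\,\|c\|_{L^6}\|d\,(a_2'-\tanh H)\|_{L^3}\to0,$$

because the last norm is $O(H^{-1/3})$. Finally, $H^{1/2}(Z\times c,v)\to\kappa(Z_*\times b,\Phi)$ and $H^{1/2}(F,v)\to(F_*,\Phi)$. Adding (2.5) and (2.6) completes the proof. ∎

## 3. The range of uniqueness

Consider the group generated by the rotation through $2\pi/n$ about the axis and the reflection $\vartheta\mapsto-\vartheta$. Let $Y_n\subset Y$ consist of the pairs with

$$w(Ox)=Ow(x),\qquad Z(Ox)=(\det O)\,OZ(x)$$

for all $O$ in this group. For such $Z$ we have $\mathcal BZ(Ox)=O\mathcal BZ(x)$. Identifying $Y$ with its dual, we write (2.1) as an equation for a compact perturbation of the identity, which maps each $Y_n$ to itself. Compactness follows from the compact embedding $H^1\subset L^4$.

**Lemma 3.1** (a priori bound). *There exists $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and all $H$, every solution satisfies*

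$$\|u\|_{H^1}+\|J\|\le C\varepsilon(1+H).$$

*The degree of (2.1) on large balls of $Y$ or $Y_n$ equals $1$.*

*Proof.* Put $w=u-\bar u$, and multiply all terms other than $(\nabla w,\nabla v)$ and $(J,K)$ by $t\in[0,1]$. Testing with $(w,J)$ gives

$$\|(w,J)\|_Y^2=t\big[(\bar u\times B,J)-(\nabla\bar u,\nabla w)-\rho((u\cdot\nabla)\bar u,w)\big].$$

The right-hand side is at most $C\varepsilon\|(w,J)\|_Y^2+C\varepsilon(1+H)\|(w,J)\|_Y$. Both claims follow. ∎

We next subtract an approximate solution. Set

$$\kappa=\varepsilon H^{1/2},\qquad\lambda=\varepsilon H=\kappa H^{1/2}.$$

With $\alpha=-P'/r$, we have $j=\alpha re_\vartheta$. By axial symmetry, $b=\nabla\psi\times e_\vartheta/r$ with an axisymmetric $\psi\in C^1(\overline\Omega)$. Hence $j\times b=\alpha\nabla\psi$. The Lipschitz field $j_1=\psi\alpha'e_\vartheta$ lies in $V_2$, and

$$j\times e=-\nabla P,\qquad j\times b+j_1\times e=\nabla(\alpha\psi).$$

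Define

$$\hat\jmath=j+\varepsilon j_1,\qquad \hat b=\mathcal B\hat\jmath,\qquad \bar B=He+\lambda\hat b,\qquad f_0=j\times\mathcal Bj_1+j_1\times\hat b.$$

Then $\|f_0\|_{H^1}\le C$, and

$$\lambda\hat\jmath\times\bar B=\lambda\kappa^2f_0+\text{a gradient},\qquad \bar u\times\bar B-\lambda\hat\jmath=\kappa^2(u_0\times\hat b-j_1).$$

We write

$$u=\bar u+w,\qquad J=\lambda\hat\jmath+Z,\qquad\beta=\mathcal BZ,\qquad N=\|(w,Z)\|_Y.$$

Then (2.1) is the case $t=1$ of the system

$$\begin{aligned}(\nabla w,\nabla v)-(Z\times(\bar B+t\beta),v)&=\lambda(\hat\jmath\times\beta+t\kappa^2f_0,v)-t\rho((w\cdot\nabla)w,v)+t\langle R_1,v\rangle,\\ (Z,K)-(w\times(\bar B+t\beta),K)&=t(R_2,K),\end{aligned} \tag{3.1}$$

where

$$\langle R_1,v\rangle=-(\nabla\bar u,\nabla v)-\rho((\bar u\cdot\nabla)(\bar u+w)+(w\cdot\nabla)\bar u,v),\qquad R_2=\bar u\times\beta+\kappa^2(u_0\times\hat b-j_1).$$

The system preserves each $Y_n$. The remainders satisfy

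$$\|R_1\|_{V_1'}+\|R_2\|\le C(\varepsilon+\kappa^2+\varepsilon N), \tag{3.2}$$

and testing (3.1) with $(w,Z)$ gives

$$N^2=\kappa H^{1/2}(\hat\jmath\times\beta+t\kappa^2f_0,w)+t\langle R_1,w\rangle+t(R_2,Z). \tag{3.3}$$

**Theorem 3.2** (uniqueness). *For every profile $P$ and every $\rho>0$, there exists $\delta>0$ such that (2.1) has exactly one solution whenever $\varepsilon\le\delta$ and $\varepsilon^2H\le\delta$.*

*Proof.* Existence follows from Lemma 3.1. Let $(u^1,J^1)$ and $(u^2,J^2)$ be solutions. Denote their difference by $(w',Z')$, its norm in $Y$ by $N'$, and set $\beta'=\mathcal BZ'$. Subtracting the equations gives

$$N'^2=(J^2\times\beta',w')+(u^2\times\beta',Z')-\rho((w'\cdot\nabla)u^2,w'). \tag{3.4}$$

If $H\le1$, Lemma 3.1 gives $N'^2\le C\varepsilon N'^2$, so $N'=0$.

Let $H\ge1$. For any solution, $c=H^{-1/2}\mathcal BJ$ satisfies $\|c\|_{H^1}\le C\kappa$ by Lemma 3.1. We apply Lemma 2.1 with $G=Z-R_2$ to the first term on the right of (3.3) and obtain

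$$N^2\le C\kappa(N+\varepsilon+\kappa^2)^2+C(\varepsilon+\kappa^2+\varepsilon N)N.$$

For small $\delta$, this implies $N\le C(\varepsilon+\kappa^2)$. In particular,

$$\|u^2\|_{H^1}+\|J^2-\lambda\hat\jmath\|\le C(\varepsilon+\kappa^2).$$

Lemma 2.1 also applies to $w'$, with $c=H^{-1/2}\mathcal BJ^1$ and $G=Z'-u^2\times\beta'$. It gives $\lambda|(\hat\jmath\times\beta',w')|\le C\kappa N'^2$. Hence (3.4) yields $N'^2\le C(\varepsilon+\kappa)N'^2$, and $N'=0$. ∎

## 4. Multiple states

From now on we regard radial functions as functions of $y=\log r\in(-\infty,0]$, and we set $q=A_1A_2$.

**Assumption 4.1** (nondegenerate profile). The function $q$ has a positive maximum $Q_0^2$, with $Q_0>0$, which is attained at a single point $y_0<0$. Moreover, $q''(y_0)<0$, and $(-q(y_0)/q''(y_0))^{1/2}$ is not an integer.

**Lemma 4.2** (density). *The profiles satisfying Assumption 4.1 are dense among all profiles in the topology of $C_c^\infty(D)$.*

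Let $\mathcal G_n\subset\mathcal G$ consist of the currents with the symmetry of $Y_n$. Their stream functions are even and $2\pi/n$-periodic in $\vartheta$.

**Proposition 4.3** (degree of the limit problem). *Let Assumption 4.1 hold, and let $m\in\mathbb N$. There exists $C_m$ with the following property. For every sufficiently large $\kappa$, there are $m$ different integers $n$ with $|n-\kappa Q_0|\le C_m$ such that $I-\kappa^2TS$ is invertible on $\mathcal G_n$ and has degree $-1$.*

Both statements are proved in the appendix. We can now state the main result.

**Theorem 4.4** (nonuniqueness). *Let Assumption 4.1 hold, and let $\rho>0$ and $m\in\mathbb N$. For every sufficiently large $\kappa$, there exist $\varepsilon_1,c_1,C_1>0$ such that the following holds whenever*

$$0<\varepsilon\le\varepsilon_1,\qquad H=\kappa^2/\varepsilon^2.$$

(a) *Problem (2.1) has a solution with $\|u\|\le C_1\varepsilon^{1/2}$.*

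(b) *It has $m$ further solutions with $\|u\|\ge c_1$. None of these is axisymmetric, and no two are related by a rotation about the axis.*

*Proof.* We fix a large $\kappa$ and let $H\to\infty$, so that $\varepsilon\to0$. Constants may now depend on $\kappa$. Let $n$ be one of the integers $n_1,\dots,n_m$ from Proposition 4.3.

*Step 1: Sequences of large solutions.* Consider solutions of (3.1) with $t\in[0,1]$, $H\to\infty$, $N\to\infty$, and $N=O(H^{1/2})$. The field $c=\kappa\hat b+tH^{-1/2}\beta$ is bounded in $H^1$, and $R_i/N\to0$ by (3.2). Thus Lemma 2.3(1) applies to $(w,Z)/N$. Dividing (3.3) by $N^2$ and passing to the limit, we find

$$1=\kappa(W,j\times\mathcal BZ_*),\qquad W\in\mathcal G,\quad\|W\|\le2C_0,\quad\|Z_*\|\le1. \tag{4.1}$$

*Step 2: A gap.* We claim that there are $N_0,c_2>0$ such that, for large $H$ and all $t\in[0,1]$, (3.1) has no solution in $Y_n$ with

$$N_0\le N\le c_2H^{1/2}.$$

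Otherwise there is a sequence as in Step 1 with $N=o(H^{1/2})$. Then $c\to\kappa b$ in $H^1$, and $(w,Z)/N$ satisfies (2.6) with

$$F=N^{-1}\big(\kappa\hat\jmath\times\beta+t\kappa^3f_0-t\rho H^{-1/2}(w\cdot\nabla)w\big).$$

The contribution of the last term is $O(H^{-1/2}N)$ in $L^1$, so $F\to\kappa j\times\mathcal BZ_*$ in $L^1$. Lemma 2.3(2) gives $Z_*\in\mathcal G_n$ and $Z_*=\kappa^2TSZ_*$. By the choice of $n$ we have $Z_*=0$, which contradicts (4.1).

*Step 3: The degree on the ball $N<N_0$ of $Y_n$ is $-1$.* By Step 2 it suffices to treat $t=0$, where (3.1) is linear. Its left-hand side defines an operator $\mathcal L$ which is the identity plus a compact skew-adjoint operator. Hence $\mathcal L$ is invertible and has degree $1$.

For $Z\in V_2$, let $(w',Z')$ solve $\mathcal L(w',Z')=(\lambda\hat\jmath\times\mathcal BZ,0)$, and set $\mathcal T_HZ=Z'$. After multiplication by $\mathcal L^{-1}$ the system is triangular. The degree in question is therefore that of $I-\mathcal T_H$ on the symmetric currents.

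The energy identity for $\mathcal L$ and (2.2) give

$$\|(w',Z')\|_Y\le C\big(\|\mathcal BZ\|+H^{-1/12}\|Z\|\big). \tag{4.2}$$

If $H\to\infty$ and $Z\rightharpoonup Z_*$, then Lemma 2.3(2) shows that

$$\mathcal T_HZ\rightharpoonup\mathcal TZ_*:=\kappa^2(I-\kappa^2T^2)^{-1}T\,\Pi(j\times\mathcal BZ_*).$$

Here $I-\kappa^2T^2\ge I$ has degree $1$. The compact operator $\mathcal T$ has its range in $\mathcal G$, and on $\mathcal G_n$,

$$(I-\kappa^2T^2)(I-\mathcal T)=I-\kappa^2TS.$$

Consequently, $I-\mathcal T$ is invertible on the symmetric currents and has degree $-1$.

Suppose that $Z=s\mathcal T_HZ+(1-s)\mathcal TZ$ along a sequence $H\to\infty$, with symmetric $Z$, $\|Z\|=1$, and $s\in[0,1]$. Every weak limit is a fixed point of $\mathcal T$, so $Z\rightharpoonup0$. Then $\mathcal TZ\to0$ by compactness and $\mathcal T_HZ\to0$ by (4.2), a contradiction. Thus $\deg(I-\mathcal T_H)=-1$ for large $H$.

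*Step 4: Existence.* By Step 3, there is a solution with $N<N_0$. Lemma 2.1 gives $\|w\|\le CH^{-1/4}$, which proves (a).

The total degree in $Y_n$ is $1$ by Lemma 3.1. Hence there is also a solution in $Y_n$ with $N\ge N_0$. By Step 2 and Lemma 3.1, it satisfies

$$c_2H^{1/2}<N\le CH^{1/2}. \tag{4.3}$$

For large $H$, (3.2) and (3.3) imply $N\le CH^{1/2}\|w\|$. Since $\|\bar u\|\to0$, we obtain $\|u\|\ge c_1$.

*Step 5: The solutions are different.* Suppose that solutions satisfying (4.3) are invariant under the rotation through $2\pi/l$, for a fixed $l$ and a sequence $H\to\infty$. Then (4.1) holds, and $\beta_*=\mathcal BZ_*$ has the same invariance. Since $W$ is horizontal,

$$(W,j\times\beta_*)=-\int_\Omega(\beta_*)_3\,W\cdot\nabla P.$$

The function $W\cdot\nabla P$ has zero mean in $\vartheta$. By Wirtinger's inequality, $(\beta_*)_3$ differs from its angular mean by at most $\|\nabla\beta_*\|/l\le1/l$ in $L^2$. Therefore (4.1) implies

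$$l\le2C_0\kappa\|\nabla P\|_{L^\infty}. \tag{4.4}$$

For large $H$, this excludes axial symmetry.

If the solutions found in $Y_{n_i}$ and $Y_{n_{i'}}$, $i\ne i'$, were related by a rotation, they would be invariant with

$$l=\operatorname{lcm}(n_i,n_{i'})\ge\frac{n_in_{i'}}{|n_i-n_{i'}|}\ge\frac{(\kappa Q_0-C_m)^2}{2C_m}.$$

Since $C_0$ and $C_m$ do not depend on $\kappa$, this violates (4.4) if $\kappa$ was chosen large enough. ∎

**Remark 4.5** (the control problem). The controls in Theorem 4.4 are admissible in [7] for every bound on the injected current, and $h\to0$ in every $C^k$ norm as $\varepsilon\to0$. Thus no choice of the smallness constants in [7, Assumption 3.9] makes the state unique, or even gives a uniform bound on the number of states.

The states in (b) are not isolated, since they can be rotated. The linearization $e_y$ of the state equation is therefore not invertible there. It is Fredholm of index zero [7, Proposition 3.6], so it is not surjective either. Such states exist for every $(\eta,\sigma)$. Generic invertibility at a frozen state, which is the subject of [7, Proposition 3.7], thus cannot be extended to all states with small boundary data.

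**Remark 4.6** (the inductionless model). Suppose that $B$ is replaced by $He$ in (2.1). Then $(\bar u,\lambda j)$ satisfies Ohm's law, and its Lorentz force is a gradient. For small $\varepsilon$, the energy identity gives $\|u\|_{H^1}\le C\varepsilon$ for every solution, and (3.4) without the terms containing $\beta'$ gives uniqueness for all $H$. The inductionless model therefore misses the states in (b), although their induced fields satisfy $\|\mathcal BJ\|_{H^1}/H\le C\varepsilon$.

## 5. Conclusion and outlook

For the data considered here and a dense set of profiles, the field strength at which uniqueness is first lost has the exact order $\varepsilon^{-2}$ as $\varepsilon\to0$. Several questions remain open. Our uniqueness proof uses the special form of the boundary data, and we do not know whether the same criterion holds for all smooth data in a cylinder. We have not treated $H\to\infty$ at fixed $\varepsilon$, or the dynamic stability of the new states. It would also be of interest to know whether an arbitrarily small injected current can play the role of the boundary velocity.

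## Appendix. Proofs of Lemma 4.2 and Proposition 4.3

*Proof of Lemma 4.2.* It suffices to approximate a profile $P\ne0$. The symbols of $\mathcal N$ and $I-\mathcal N$ are positive for $k\neq0$, so

$$\int_{\mathbb R^2}r^{-2}q\,dx=\int_{\mathbb R^2}\nabla(P-\mathcal NP)\cdot\nabla\mathcal NP\,dx>0.$$

Outside the support of $P$ we have $q=-A_2^2\le0$, and $q\to0$ as $y\to-\infty$. Hence $q$ attains a positive maximum at some $y_1<0$.

Choose a smooth cutoff $0\le\zeta\le1$ which equals $1$ near $y_1$ and is supported in $|y-y_1|\le\ell$. If a function $f$ with this support is added to $A$, then $P=\int_r^1A\,dr/r$ remains a profile, and $A_2$ changes by

$$\mathcal Mf=x\cdot\mathcal N(fx/r^2).$$

The kernel of $\mathcal N$ is integrable, so the norm $o_\ell$ of $\mathcal M$ in $L^\infty(D)$, restricted to such $f$, tends to zero with $\ell$. Also, $\mathcal M$ gains half a derivative in Hölder spaces.

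With $\theta=1-(y-y_1)^2$, consider the equation

$$f=\zeta\left[\frac{q+\delta\theta}{A_2+\mathcal Mf}+A_2+\mathcal Mf-A\right].$$

For $\delta=0$ it is solved by $f=0$. For small $\ell$ and then small $\delta>0$, the contraction principle gives a continuous solution with $\|f\|_\infty\le C\delta$, where $C$ is independent of $\ell$. By bootstrapping, $f$ is smooth and tends to zero in every $C^k$ as $\delta\to0$.

The new function $\tilde q=(A+f-A_2-\mathcal Mf)(A_2+\mathcal Mf)$ satisfies

$$\tilde q=q+\delta\zeta\theta+(1-\zeta)\,O(o_\ell\delta).$$

For small $\ell$, its only maximum point is $y_1$. There $\tilde q''=q''-2\delta<0$ and $-\tilde q/\tilde q''=(q+\delta)/(2\delta-q'')$. This ratio is either identically $1/2$ or strictly monotone in $\delta$. It is therefore a perfect square for at most countably many $\delta$. ∎

*Proof of Proposition 4.3.* The operator $TS$ preserves each Fourier mode $g(y)\cos n\vartheta$ and vanishes on the mode $n=0$. Let $d_n(\kappa)$ be the degree of $I-\kappa^2TS$ on the mode $n$, whenever it is invertible there. The degree on $\mathcal G_n$ is the product of the $d_{ln}(\kappa)$, $l\ge1$.

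*Step 1: The equations for one mode.* Put $\hbar=1/n$, $s=\kappa/n$, and $L=1-\hbar^2\partial_y^2$. In this proof, norms are taken in $L^2(dy)$ unless indicated otherwise. We insert the stream functions $g(y)\cos n\vartheta$ and $\chi(y)\sin n\vartheta$ into (2.4). By block elimination, $d_n(\kappa)$ is the degree in $H^1_0(-\infty,0)^2$ of the system

$$Lg=sA_1\chi,\qquad L\chi=s(A_2g-\hbar A\,\mathcal N_ng), \tag{A.1}$$

written in fixed point form. Here $\mathcal N_n$ is defined by $(\mathcal N_ng)e^{in\vartheta}=n\mathcal N(ge^{in\vartheta})$. The fixed point operator is compact because the coefficients vanish at $-\infty$.

The operator $\nabla\mathcal N$ has norm at most $1/2$ in $L^2(\mathbb R^2)$. Its angular component shows that $\|\mathcal N_n\|\le1/2$. We also need the following fact, with $r_0=e^{y_0}$. If $g(y)=\hbar^{-1/4}\varphi_\hbar((y-y_0)/\sqrt\hbar)$ and $\varphi_\hbar$ converges in $L^2(\mathbb R)$ as $\hbar\to0$, then

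$$\|\mathcal N_ng-\tfrac12r_0g\|\to0. \tag{A.2}$$

By density, we may take $\varphi_\hbar$ to be a fixed function in $C_c^\infty(\mathbb R)$. Then $F=ge^{in\vartheta}$ satisfies $(1+r_0^2\hbar^2\Delta)F\to0$ in $L^2(\mathbb R^2)$. The symbol of $\nabla\mathcal N-\frac12r_0\hbar\nabla$ has modulus

$$\tfrac12\left|1-e^{-2|k|}-r_0\hbar|k|\right|\le e^{-1/(r_0\hbar)}+2\left|1-r_0^2\hbar^2|k|^2\right|.$$

Hence $\nabla\mathcal NF-\frac12r_0\hbar\nabla F\to0$ in $L^2(\mathbb R^2)$, and the angular component gives (A.2).

*Step 2: A weight.* System (A.1) is unchanged if $A_1,A_2,\chi$ all change sign. We may thus assume that $A_1,A_2>0$ at $y_0$. For $y\ne y_0$, the inequality

$$|A_1\omega+A_2/\omega|<2Q_0$$

defines a nonempty open interval of values $\omega>0$. Indeed, if $q>0$, its left-hand side is convex with minimum $2\sqrt q$. If $q\le0$, then $A_1\omega+A_2/\omega$ is monotone and its modulus has infimum zero.

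A partition of unity yields a smooth function $\omega(y)>0$ with values in these intervals, equal to $1$ near $-\infty$ and to $\sqrt{A_2/A_1}$ near $y_0$. We also choose $0\le Q\in C_c^\infty(-\infty,0)$ with $Q=\sqrt q$ near $y_0$ and $Q<Q_0$ for $y\neq y_0$. Then, for some $c_3>0$,

$$\max\left\{Q,\tfrac12|A_1\omega+A_2/\omega|\right\}\le Q_0-c_3\min\{1,(y-y_0)^2\}. \tag{A.3}$$

In the variable $X=(\omega^{1/2}g,\omega^{-1/2}\chi)$, system (A.1) becomes

$$(L+\hbar^2\mathcal D)X=s\,\mathcal AX,\qquad \mathcal AX=\Big(A_1\omega X_2,\ \frac{A_2}\omega X_1-\hbar A\omega^{-1/2}\mathcal N_n(\omega^{-1/2}X_1)\Big). \tag{A.4}$$

Here $\mathcal D$ is a fixed first order operator with bounded coefficients.

If $sQ_0\le2/3$ and $\hbar$ is small, testing (A.4) with $X$ and using (A.3) gives $X=0$. Letting $s$ decrease to zero, we conclude that

$$d_n(\kappa)=1\quad\text{if $n$ is large and }\kappa Q_0\le\tfrac23n. \tag{A.5}$$

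*Step 3: Modes close to $\kappa Q_0$.* Define

$$\varpi=\frac{\sqrt{-q''(y_0)}}{2Q_0},\qquad\gamma=\frac{r_0A(y_0)}{4A_2(y_0)},\qquad\tau=\kappa Q_0-n-\gamma.$$

Then $sQ_0=1+\hbar(\tau+\gamma)$ and $Q/Q_0=1-\varpi^2(y-y_0)^2+O(|y-y_0|^3)$. Fix $\tau_*>0$. We claim that

$$d_n(\kappa)=-1\quad\text{if $n$ is large,}\quad0\le\tau\le\tau_*,\quad\text{and}\quad\tau/\varpi\in[\tfrac43,\tfrac83]+4\mathbb Z. \tag{A.6}$$

Set $s'=(1+\hbar\tau)/Q_0$, and consider the homotopy

$$(L+(1-t)\hbar^2\mathcal D)X=(1-t)s\,\mathcal AX+ts'Q\,(X_2,X_1),\qquad t\in[0,1]. \tag{A.7}$$

The operator on the left is coercive for small $\hbar$. Suppose that (A.7) has solutions with $\|X\|=1$ along a sequence $\hbar\to0$. We may assume that $t$ and $\tau$ converge. Testing with $X$ and using (A.3) gives

$$\hbar^2\|X'\|^2+\int\min\{1,(y-y_0)^2\}\,|X|^2\,dy\le C\hbar.$$

The functions $\xi\mapsto\hbar^{1/4}X(y_0+\sqrt\hbar\,\xi)$, extended by zero, are therefore bounded in $H^1(\mathbb R)$ and have uniformly small tails. A subsequence converges in $L^2(\mathbb R)$ to some $(\varphi_1,\varphi_2)\ne0$.

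Near $y_0$ we have $A_1\omega=A_2/\omega=Q$. The first equation of (A.7) thus gives $\varphi_1=\varphi_2=:\varphi$ in the limit. Now add the two equations, divide by $2\hbar$, and pass to the limit in distributions. The terms containing $\mathcal D$ are $O(\hbar^{1/2})$. By (A.2) and $Q_0\omega(y_0)=A_2(y_0)$, the nonlocal term converges to $-(1-t)\gamma\varphi$. Since

$$((1-t)s+ts')Q_0=1+\hbar(\tau+(1-t)\gamma),$$

we arrive at

$$-\varphi''+\varpi^2\xi^2\varphi=\tau\varphi.$$

This forces $\tau/\varpi$ to be an odd integer, which is excluded in (A.6).

The degree can therefore be computed at $t=1$. There the system decouples in the variables $X_1\pm X_2$, with operators $L\mp s'Q$. The second operator is positive. Hence the degree is $(-1)^\nu$, where $\nu$ is the number of negative eigenvalues of

$$L-s'Q=-\hbar^2\partial_y^2+(1+\hbar\tau)U-\hbar\tau,\qquad U=1-Q/Q_0.$$

We use the harmonic approximation [11]. It states that if a smooth bounded potential $U\ge0$ has a single zero $y_0$, with $U''(y_0)=2\varpi^2>0$, and $\liminf_{|y|\to\infty}U>0$, then the $i$th eigenvalue of $-\hbar^2\partial_y^2+U$ is $\hbar(2i+1)\varpi+o(\hbar)$ for each $i\ge0$. The same holds with the Dirichlet condition at $y=0$, by the min-max principle and truncated Hermite functions. Thus $\nu$ is the number of positive odd integers below $\tau/\varpi$. Under the conditions of (A.6) this number is odd, which proves the claim.

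*Step 4: Choice of the integers.* When $n$ decreases by one, $\tau/\varpi$ increases by $1/\varpi$. Assumption 4.1 says that $1/(2\varpi)\notin\mathbb Z$. Hence $1/\varpi$ generates a subgroup of $\mathbb R/4\mathbb Z$ which is either dense or finite with at least three elements. In both cases there is an $l_0$, independent of $\kappa$, such that any $l_0$ consecutive integers contain an $n$ with $\tau/\varpi\in[\frac43,\frac83]+4\mathbb Z$.

For every large $\kappa$, we thus find $m$ integers $n$ satisfying the conditions of (A.6) with $\tau_*=ml_0+1$. For each of them $d_n(\kappa)=-1$, while $d_{ln}(\kappa)=1$ for all $l\ge2$ by (A.5). The proposition follows with $C_m=\tau_*+\gamma$. ∎
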